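# Convergence of the Jacobi-Davidson method at defective and clustered eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-vector eigensolvers of Newton type typically converge only linearly to a defective eigenvalue. We determine what a search subspace can gain. Consider a tight, isolated cluster of $k$ eigenvalues, for instance a Jordan block, and a $k$-dimensional Krylov subspace close to its invariant subspace. With exact corrections and Ritz values as shifts, the order of convergence is at least $1+1/k$, and this order is attained. This holds for the truncated RQ iteration and, under a field of values condition, for Jacobi-Davidson with the correction equation projected against the whole search subspace.

We then construct shifts that give order 2 with one exact correction per step. They use bounds on the cluster size, on the matrix, on its resolvent around the cluster and on the quality of the starting vector, but no knowledge of the Jordan structure. Accuracy $\varepsilon$ is reached in $\log_2\log_2(1/\varepsilon)+O(1)$ steps. The additive term depends only on those bounds, and not on the gaps or the eigenvalue condition numbers within the cluster. In the worst case over this class of problems, deterministic shifts near the cluster can improve only the additive term.

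**Keywords:** Jacobi-Davidson method, truncated RQ iteration, defective eigenvalues, order of convergence

**AMS subject classification:** 65F15, 65Y20

## 1 Introduction

Let $A$ be a large complex $n\times n$ matrix, and suppose that we want a solution of

$$Ax=\lambda x \tag{1}$$

with $\lambda$ near a given target. The Jacobi-Davidson method [13] takes a Ritz pair $(\theta,u)$, $\|u\|=1$, from a search subspace $\mathcal V$. It enlarges $\mathcal V$ with a solution $t\perp u$ of

$$(I-uu^*)(A-\theta)t=-r,\qquad r\equiv Au-\theta u. \tag{2}$$

Genseberger and Sleijpen [4] compared (2) with the equation

$$(I-VV^*)(A-\theta)t=-r,\qquad t\perp\mathcal V, \tag{3}$$

where the columns of $V$ are an orthonormal basis of $\mathcal V$. On a Krylov subspace the exact solutions give the same expansion, except that (2) may fail to expand at a defective Ritz value (see also [18]). Equation (3) thus keeps the process going when defective eigenvalues occur. How fast does the process then converge? And how fast could it converge with other shifts?

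At a simple eigenvalue the convergence is quadratic [13]; see [6] for a recent analysis. The constants deteriorate when a second eigenvalue comes close. At a defective eigenvalue, Szyld and Xue [15] showed that single-vector methods, including Jacobi-Davidson without subspace acceleration, typically converge linearly. Their accelerated methods [16], which also cover nonlinear problems, converge quadratically. These take the length of a Jordan chain as a parameter and solve two systems per step, so their order per system is $\sqrt2$. Zeng [19] uses a Gauss-Newton iteration for a prescribed Jordan structure.

A small perturbation turns a defective eigenvalue into a cluster, so one would like estimates that do not distinguish between the two. Newton's method for a $k$-dimensional invariant subspace has this property [2]. It solves $k$ systems per step, and its order per system is $2^{1/k}$.

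We prove the following results for an isolated cluster of $k$ eigenvalues.

- Let the cluster be tight, and start with a $k$-dimensional Krylov subspace close to its invariant subspace. Exact corrections with Ritz shifts then give order at least $1+1/k$, uniformly in the structure of the cluster (Th. 1). For Jacobi-Davidson we assume a field of values condition, which the truncated RQ iteration [14] does not need. The order is attained for both methods (Th. 2).
- Under the same field of values condition, a small fixed inner tolerance gives local linear convergence if the correction equation is projected against the Ritz subspace of the cluster and there are no restarts. No Krylov structure is needed here (Th. 3).
- If the starting vector is not deficient for any eigenvalue of the cluster, then suitable shifts and exact corrections give order 2, again uniformly (Th. 4). No approximation of the invariant subspace is needed at the start.
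- Over the same class of problems, no deterministic choice of shifts near the cluster has a higher order (Th. 5).

In the worst case, a defective or clustered eigenvalue therefore costs only a bounded number of correction equations more than a simple one, whatever the required accuracy. To our knowledge, neither the order $1+1/k$ nor order 2 per system has been established before in this setting.

We work in exact arithmetic, count correction equations, and regard the small projected problems as solved exactly. This measure suits iterative inner solvers, for which a second system costs about as much as the first. "Order $p$" means R-order: the error after $m$ steps is $O(b^{p^m})$ for some $b<1$.

Several ideas come from earlier work. We view the iteration as a rational Krylov method [12] and as a subspace iteration [17]. The need to keep unwanted Ritz values away is discussed in [8]. Kahan [9] observed that a multiple root becomes well conditioned once its multiplicity is imposed. Treating a cluster as a multiple root until it splits is familiar from root finding [11, 5]. Th. 5 is a matrix analogue of the bound of Brent, Winograd and Wolfe [1].

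The paper has the following structure. In §2 we describe the expansions and fix the assumptions. Ritz shifts are analysed in §3. In §4 we construct the shifts of order 2, and §5 contains the lower bound.

## 2 The framework

Norms are Euclidean, and scalars stand for multiples of the identity. The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$, and $\operatorname{gap}(\mathcal U,\mathcal X)\equiv\|\Pi_{\mathcal U}-\Pi_{\mathcal X}\|$. We write $\mathcal K_p(w)\equiv\operatorname{span}(w,Aw,\dots,A^{p-1}w)$.

### 2.1 Expanding and restarting

Let $\mathcal V=\mathcal K_p(w)$ have dimension $p$ and not be invariant. Its *Ritz polynomial* $\pi$ is the characteristic polynomial of the compression $\Pi_{\mathcal V}A|_{\mathcal V}$. The vector $f\equiv\pi(A)w$ is nonzero and orthogonal to $\mathcal V$, and all Ritz residuals are multiples of it.

An *exact step with shift* $\sigma$ forms $\mathcal V_+\equiv\operatorname{span}(\mathcal V,t)$, where

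$$0\ne t\perp\mathcal V,\qquad (I-\Pi_{\mathcal V})(A-\sigma)t\in\operatorname{span}(f). \tag{4}$$

Such a $t$ always exists: solve (3) with $\sigma$ in the operator, or take a null vector if that operator is singular on $\mathcal V^\perp$. The next facts are essentially known [4, 10, 12].

**LEMMA 1**
(a) *If $\sigma$ is not an eigenvalue of $A$, then $\mathcal V_+=\mathcal K_{p+1}((A-\sigma)^{-1}w)$. If $\sigma$ has a left eigenvector $y$ with $y^*w\neq0$, then $\mathcal V_+$ contains an eigenvector for $\sigma$.*
(b) *The nonzero invariant subspaces of the compression are the spaces $\mathcal K_{p-\deg\psi}(\psi(A)w)$, where $\psi$ is a monic divisor of $\pi$ of degree less than $p$. The Ritz polynomial of such a space is $\pi/\psi$.*

*Proof.* By (4), $A-\sigma$ maps $\mathcal V_+$ into $\mathcal K_{p+1}(w)$, and both spaces have dimension $p+1$. In the first case of (a) the map is bijective. In the second case $w$ is not in its range, so it has a kernel.

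The compression $H$ satisfies $g(H)w=g(A)w$ for polynomials $g$ of degree less than $p$. Hence $w$ is cyclic for $H$, and the invariant subspaces of $H$ are the ranges of the operators $\psi(H)$. This gives (b). □

If $\theta$ is not an eigenvalue, a solution of (2) is a combination of $u$ and $(A-\theta)^{-1}u$. So (2) produces the space $\mathcal V_+$ for $\sigma=\theta$ whenever it expands $\mathcal V$ at all.

We use two ways to reduce the dimension. A *Ritz restart* keeps an invariant subspace of the compression. A *truncation* replaces $\mathcal V_+$ by $(A-\sigma)^{-1}\mathcal V$, as in the truncated RQ iteration (TRQ) [14].

A process *terminates* if the search subspace is invariant or a shift is an eigenvalue. In the situations below it has then found an exact eigenpair. All upper bounds refer to the steps before termination.

### 2.2 Clusters

Throughout we assume that, for some $M\ge2$,

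$$\|A\|\le M,\qquad \|(z-A)^{-1}\|\le M\quad(|z|=1),\qquad \emptyset\ne\Lambda\subset\{|z|\le\tfrac14\}, \tag{5}$$

where $\Lambda$ is the set of eigenvalues inside the unit circle. Every eigenvalue of every matrix fits this description after a shift and a scaling. The constant $M$ places no restriction on the gaps or the eigenvalue condition numbers within $\Lambda$.

Let $P$ be the spectral projector for $\Lambda$, with range $\mathcal X$ and kernel $\mathcal Y$. Put $T\equiv A|_{\mathcal X}$ and $B\equiv A|_{\mathcal Y}$. The minimal polynomial of $T$ is denoted by $\chi$.

**LEMMA 2**
(a) *If $\deg\chi\le k$, then*

$$\|(z-A)^{-1}\|\le 2^kM\operatorname{dist}(z,\Lambda)^{-k}\qquad(|z|\le\tfrac34). \tag{6}$$

(b) *Suppose that $\|(z-A)^{-1}\|\le\Gamma$ on a circle of radius $s\le1$, and let $Q$ be the spectral projector for its interior. Then $\|Q\|\le\Gamma$. If $q$ is monic of degree $l\ge1$, with zeros within $s/2$ of the centre, then*

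$$\|q(A)^{-1}(I-Q)\|\le\Gamma\,(2/s)^l,$$

*where the inverse is taken on the range of $I-Q$.*

*Proof.* For (a), apply the maximum principle to $\chi(z)(z-A)^{-1}$ on the unit disk, and note that $\operatorname{dist}(z,\Lambda)\le1$.

The bound on $Q$ follows from its Cauchy integral. Furthermore,

$$q(A)^{-1}(I-Q)=\frac1{2\pi i}\oint\frac{(A-z)^{-1}}{q(z)}\,dz .$$

Indeed, on the range of $Q$ the integrand is analytic outside the circle and is $O(z^{-2})$. On the range of $I-Q$ the integral is a divided difference of the resolvent. Estimating the integral proves (b). □

## 3 Ritz values as shifts

In this section $\dim\mathcal X=k$. Constants depend only on $k$ and $M$, except in §3.3. A Ritz value is *wanted* if its modulus is less than $1/2$. The invariant subspace of the compression that belongs to these values is the *wanted Ritz subspace*.

For search subspaces of dimension larger than $k$ we use the field of values condition

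$$|x^*Ax|\ge1\qquad\text{for all unit vectors }x\perp\mathcal X. \tag{7}$$

### 3.1 Filtered subspaces

Let $\mathcal V_0=\mathcal K_k(w_0)$ satisfy $\operatorname{gap}(\mathcal V_0,\mathcal X)\le\eta$. The wanted Ritz subspaces will turn out to have the form

$$\mathcal U=\phi(A)q(A)^{-1}\mathcal V_0, \tag{8}$$

where $q$ collects the shifts and $\phi$ the unwanted Ritz values. The compression onto $\mathcal U$ is then a perturbation of $T$ that contains the factor $q(T)$. The next lemma exploits this factor.

**LEMMA 3** *There are constants $K\ge1$, $0<\rho\le1/20$ and $\eta_1>0$ with the following property. Let $\Lambda\subset\{|z|\le\rho\}$ and $\eta\le\eta_1$. Let $q$ be monic of degree $m\geq 0$, with zeros in $\{|z|\le2\rho\}\setminus\Lambda$. Let $\phi$ be monic of degree at most $m$, with zeros in $\frac12\le|z|\le M$. Then the space (8), its Ritz polynomial $\pi$ and each of its Ritz pairs $(\theta,u)$, $\|u\|=1$, satisfy:*

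(a) $\operatorname{gap}(\mathcal U,\mathcal X)\le K2^{-m}\eta$, $\ \operatorname{dist}(\theta,\Lambda)^k\le K\eta$, *and* $|\theta|\le2\rho$;

(b) $\max\{\|Au-\theta u\|,\ \operatorname{dist}(\theta,\Lambda)^k\}\le K^{m+1}\eta\,|q(\theta)|$;

(c) $|\pi(z)|\le K\sigma_{\min}(T-z)+K^{m+1}\eta\,|q(z)|$ *for* $|z|\le2\rho$.

*Proof.* We repeatedly use the inequality $|\det S|\le\|S\|^{k-1}\sigma_{\min}(S)$ for operators $S$ on $\mathcal X$.

Since $\|P\|\le M$, for small $\eta$ we have $\mathcal V_0=\{x+Z_0x\mid x\in\mathcal X\}$ with $Z_0:\mathcal X\to\mathcal Y$ and $\|Z_0\|=O(\eta)$. Therefore $\mathcal U$ is the range of the map $G:x\mapsto x+Yq(T)x$, where

$$Y\equiv\phi(B)q(B)^{-1}Z_0\,\phi(T)^{-1}.$$

The inverse of $G$ is $P|_{\mathcal U}$. With $D\equiv BY-YT$ we have $AG=GT+Dq(T)$. The compression onto $\mathcal U$ is thus similar, through $G$, to

$$H\equiv T+Eq(T),\qquad E\equiv P\,\Pi_{\mathcal U}D. \tag{9}$$

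Each linear factor in $Y$ is bounded by a constant. For the factors of $q(B)^{-1}$ this is Lemma 2(b), and for those of $\phi(T)^{-1}$ it is the determinant inequality. Hence $Y$, $D$ and $E$ have norm at most $C_1^{m+1}\eta$, with $C_1\ge1$ independent of $\rho$. Fix $\rho\equiv1/(20C_1)$.

Let $q[z,\zeta]\equiv(q(\zeta)-q(z))/(\zeta-z)$. For $|z|,|\zeta|\le2\rho$ we have $|q(\zeta)|\le(4\rho)^m$ and $|q[z,\zeta]|\le m(4\rho)^{m-1}$. Cauchy's formula on $|\zeta|=2\rho$, together with (6), gives

$$C_1^{m+1}\eta\,\max\{\|q(T)\|,\|q[z,T]\|\}\le C_2\,2^{-m}\eta\qquad(|z|\le2\rho). \tag{10}$$

We require $C_2\eta_1\le1/2$. By (10), both $Yq(T)$ and $H-T$ have norm at most $C_22^{-m}\eta$. Since $\operatorname{dist}(\theta,\Lambda)^k\le|\det(T-\theta)|$, this proves the first two bounds of (a). The third follows if $\eta_1$ is small enough.

For (b) and (c) we use the identity

$$q(T)x=q(z)x+q[z,T](T-z)x. \tag{11}$$

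Write $u=Gx$, so that $\|x\|\le M$ and $(T-\theta)x=-Eq(T)x$. Then (10) and (11) give $\|q(T)x\|\le2|q(\theta)|\,\|x\|$. It follows that $\sigma_{\min}(T-\theta)\le2\|E\|\,|q(\theta)|$. The residual equals $(I-\Pi_{\mathcal U})Dq(T)x$. This proves (b).

Finally, take a unit vector $x$ with $\|(T-z)x\|=\sigma_{\min}(T-z)$. By (9)–(11),

$$\|(H-z)x\|\le\tfrac32\sigma_{\min}(T-z)+\|E\|\,|q(z)|.$$

The determinant inequality for $H-z$ gives (c). □

**LEMMA 4** *Assume (7). There are constants $\eta_2,K_2>0$ such that the following holds for subspaces $\mathcal V$ of any dimension. If $\mathcal V$ contains a subspace $\mathcal U$ with $\operatorname{gap}(\mathcal U,\mathcal X)\le\eta\le\eta_2$, then $\mathcal V$ has exactly $k$ wanted Ritz values, and its wanted Ritz subspace has gap at most $K_2\eta$ from $\mathcal X$.*

*Proof.* There is a unitary $W$ with $W\mathcal X=\mathcal U$ and $\|W-I\|\le2\eta$. The matrix $A'\equiv WAW^*$ leaves $\mathcal U$ invariant, and $\|A'-A\|\le4M\eta$.

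The compression of $A'$ onto $\mathcal V$ is block triangular. Its first diagonal block is unitarily similar to $T$. By (7), the field of values of the second does not meet the open unit disk. So the resolvent of this compression is bounded by a constant on $|z|=1/2$, and its spectral projector for $|z|<1/2$ has range $\mathcal U$. Replacing $A'$ by $A$ changes this projector by $O(\eta)$. □

### 3.2 The order of convergence

We consider two processes started with $\mathcal V_0$. In both, step $m$ is an exact step whose shift $\theta_m$ is a wanted Ritz value of $\mathcal V_m$.

- **JD:** Ritz restarts that keep the wanted Ritz subspace may be made at any time, or never.
- **TRQ:** every step is followed by a truncation.

The first shift is any Ritz value of $\mathcal V_0$. After that, $\theta_{m+1}$ is a wanted Ritz value closest to $\theta_m$. If $\Lambda$ is a single point, any wanted Ritz value may be taken. The residual of the normalized Ritz vector for $\theta_m$ is $r_m$.

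**THEOREM 1** *There are positive constants $\rho,\eta_0,C$, depending only on $k$ and $M$, with $C\eta_0<1$ and the following property. Assume (5), $\dim\mathcal X=k$, $\Lambda\subset\{|z|\le\rho\}$ and $\operatorname{gap}(\mathcal K_k(w_0),\mathcal X)\le\eta\le\eta_0$. For JD, assume also (7). Then every $\mathcal V_m$ has exactly $k$ wanted Ritz values, and*

$$\max\{\|r_m\|,\ \operatorname{dist}(\theta_m,\Lambda)^k\}\le(C\eta)^{(1+1/k)^m}. \tag{12}$$

*Proof.* Put $q_m(z)\equiv\prod_{j<m}(z-\theta_j)$. We first show by induction that the wanted Ritz subspace $\mathcal U_m$ has the form (8), with $q=q_m$ and with the assumptions of Lemma 3 satisfied. By Lemma 3(a) this holds for $m=0$.

If it holds for $m$, then $|\theta_m|\le2\rho$. The expanded space contains $(A-\theta_m)^{-1}\mathcal U_m$, to which Lemma 3 applies with $q_{m+1}$. For TRQ this space is $\mathcal U_{m+1}$.

For JD, Lemmas 3(a) and 4 show that the expanded space has exactly $k$ wanted Ritz values. By Lemma 1 it equals $\mathcal K_{k+d}(\psi(A)q_{m+1}(A)^{-1}w_0)$, where the zeros of $\psi$ are the Ritz values discarded so far and $d+\deg\psi=m+1$. By Lemma 1(b), $\mathcal U_{m+1}$ has the form (8), where $\phi$ is $\psi$ times the factors of the $d$ unwanted Ritz values. All zeros of $\phi$ lie in $\frac12\le|z|\le M$. This completes the induction.

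Now define

$$\delta_m^k\equiv K^{m+1}\eta\prod_{j<m}4\delta_j .$$

Then $\delta_{m+1}^k=4K\delta_m^{k+1}$, and hence $4K\delta_m=(4K\delta_0)^{(1+1/k)^m}$. Take $\eta_0$ so small that $4K\delta_0\le2^{-k}$. Then $\delta_{m+1}\le\delta_m/2$. It suffices to bound the left-hand side of (12) by $\delta_m^k$. For $m=0$ this is Lemma 3(b).

Assume the bound up to index $m$, together with $|\theta_{j+1}-\theta_j|\le2\delta_j$ for $j<m$. Let $\lambda\in\Lambda$ be closest to $\theta_m$. Then $|\lambda-\theta_j|\le4\delta_j$ for all $j\le m$. By Lemma 3(c), the Ritz polynomial $\pi_{m+1}$ of $\mathcal U_{m+1}$ satisfies $|\pi_{m+1}(\lambda)|\le\delta_{m+1}^k$. So one of its zeros is within $\delta_{m+1}$ of $\lambda$, and the selection rule gives $|\theta_{m+1}-\theta_m|\le2\delta_m$. Therefore $|\theta_{m+1}-\theta_j|\le4\delta_j$ for all $j\le m$, and Lemma 3(b) gives the bound for $m+1$.

It remains to treat $\Lambda=\{\lambda\}$ with an arbitrary selection. Assume that $|\theta_j-\lambda|\le\delta_j$ for $j<m$, and put $d\equiv|\theta_m-\lambda|$. Lemma 3(a) gives $d\le\delta_0$, so $2Kd\le1$. Suppose that $d>\delta_m$, and let $i\le m$ be the first index with $d>\delta_i$. Then $|\theta_m-\theta_j|$ is at most $2\delta_j$ for $j<i$ and at most $2d$ for $i\le j<m$. Lemma 3(b) yields

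$$d^k\le\delta_i^k(2Kd)^{m-i}\le\delta_i^k,$$

a contradiction. So $d\le\delta_m$, and Lemma 3(b) bounds the residual as well. □

The condition on $\mathcal V_0$ can be met by preliminary steps with a fixed shift $\sigma\notin\Lambda$, $|\sigma|\le1/4$. If $Pv$ is cyclic for $T$, then $\mathcal K_k((A-\sigma)^{-l}v)$ tends to $\mathcal X$ as $l\to\infty$. For an eigenvalue with several Jordan blocks, the theorem and its assumptions should be applied to the restriction of $A$ to the smallest invariant subspace containing the starting vector. The process never leaves that subspace, and there each eigenvalue has one block.

### 3.3 The order is attained

Let $\Lambda=\{0\}$, let $T$ consist of one Jordan block, and let $y$ be a unit left eigenvector of $A$ for $0$.

**THEOREM 2** *In the situation of Th. 1, there is an $a>0$ such that*

$$|\theta_m|\ge a^{(1+1/k)^m}\qquad\text{for all }m \tag{13}$$

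*in each of the following cases.*

(a) *The process is TRQ and does not terminate. The operator $B$ has a simple eigenvalue $\beta$ that is strictly smaller in modulus than its other eigenvalues. The vector $w_0$ has a nonzero spectral component along the associated eigenvector $x_\beta$, and $y^*(I-\Pi_{\mathcal X})x_\beta\ne0$.*

(b) *The process is JD, restarted to dimension $k$ after every step, and*

$$A=\begin{pmatrix}J&e_k&0\\0&2&0\\0&0&3\end{pmatrix},\qquad w_0=e_k+\alpha\,(2^{-k}e_{k+1}+3^{-k}e_{k+2}).$$

*Here $J$ is the upper triangular nilpotent Jordan block of order $k$, and $\alpha>0$ is sufficiently small. This process does not terminate.*

*Proof.* The positive constants $c$ and $C$ may now depend on $A$ and $w_0$, and may change from line to line. Write $\mathcal U_m=\mathcal K_k(w_m)$ with $w_m=\phi_m(A)q_m(A)^{-1}w_0$, and put $f_m\equiv\pi_m(A)w_m$. We first show that (13) holds for any non-terminating process with

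$$|y^*f_m|\ge c^m\qquad\text{for large }m. \tag{14}$$

Since $y^*f_m=\pi_m(0)\phi_m(0)\,y^*w_0/q_m(0)$, condition (14) implies $|\pi_m(0)|\ge c^m|q_m(0)|$. Put

$$s\equiv\min\{|\theta_0|,\dots,|\theta_{m-1}|,\ |q_m(0)|^{1/k}\}.$$

The resolvent of $T$ has a pole of order $k$, so $\sigma_{\min}(T-z)\le C|z|^k$. By Lemma 3(c), $|\pi_m(z)|\le C^m|q_m(0)|$ for $|z|\le s$. The Schwarz lemma, applied to $\pi_m-\pi_m(0)$, shows that every zero of $\pi_m$ has modulus at least $c^ms$. For $\ell_m\equiv\log(1/|\theta_m|)$ this means that

$$\ell_m\le\max\Big\{\ell_0,\dots,\ell_{m-1},\ \frac1k\sum_{j<m}\ell_j\Big\}+Cm .$$

Let $p\equiv1+1/k$ and $L_m\equiv\max_{j\le m}\ell_jp^{-j}$. Since $\frac1k\sum_{j<m}p^j=p^m-1$, we obtain $L_m\le L_{m-1}+Cmp^{-m}$ for large $m$. So $L_m$ is bounded, which is (13).

*Case* (a). We have

$$f_m=(I-\Pi_{\mathcal U_m})A^kw_m,\qquad A^kw_m=q_m(B)^{-1}B^k(I-P)w_0 .$$

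Because $\theta_m\to0$, the vectors $q_m(\beta)A^kw_m$ tend to a nonzero multiple of $x_\beta$. Also $\mathcal U_m\to\mathcal X$. Hence $q_m(\beta)y^*f_m$ has a nonzero limit, and (14) follows.

*Case* (b). Conditions (5) and (7) hold, $\mathcal X=\operatorname{span}(e_1,\dots,e_k)$, and $y$ is a multiple of $2e_k-e_{k+1}$. Put $\varepsilon_m\equiv|\theta_m|+\operatorname{gap}(\mathcal U_m,\mathcal X)$. By Lemma 3(a) and Th. 1, $\sum_m\varepsilon_m\to0$ as $\alpha\to0$.

Let $g_m,h_m$ be the last two entries of $f_m$, and put $\omega_m\equiv|g_m/h_m|$. The other entries are $O(\varepsilon_m\|f_m\|)$, because $f_m\perp\mathcal U_m$. Note that $\omega_0\to1$ as $\alpha\to0$.

Suppose that $f_m\ne0$ and $\frac12\le\omega_m\le2$. Then $|y^*f_m|\ge c\|f_m\|$. In particular $\pi_m(0)\ne0$, so $\theta_m\ne0$. If $\nu$ is the Ritz value discarded in step $m$, then

$$g_{m+1}=g_m\,\frac{\pi_{m+1}(2)\,(2-\nu)}{\pi_m(2)\,(2-\theta_m)},$$

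and the same formula with 3 in place of 2 holds for $h_{m+1}$. One of $|2-\nu|$ and $|3-\nu|$ is at least $1/2$. Hence $\|f_{m+1}\|\ge c\|f_m\|$.

Up to scaling, the solution of (4) is

$$t=\tfrac12g_me_{k+1}+\tfrac13h_me_{k+2}+O(\varepsilon_m\|f_m\|).$$

By Lemma 1(b), $f_{m+1}$ is the vector $f$ of the expanded space, so it is orthogonal to $\mathcal U_m$ and to $t$. This gives $\omega_m\omega_{m+1}=\frac23(1+O(\varepsilon_m))$, with a constant independent of $\alpha$. For small $\alpha$, induction shows that $\omega_m$ stays near 1 for even $m$ and near $2/3$ for odd $m$. So the process does not terminate, and (14) holds. □

TRQ produces the leading $k$ columns of the shifted RQ algorithm [14]. For $k=2$, Theorems 1 and 2(a) thus show that, under their assumptions, Wilkinson's shift has order exactly $3/2$ at a Jordan block of order 2.

### 3.4 Approximate solution of the correction equations

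Inexact corrections destroy the Krylov structure [4]. Linear convergence survives if the correction equation is projected against the wanted Ritz subspace $\mathcal U_m$. This choice lies between (2) and (3). Projections of this kind are used for Hermitian clusters in [3, 7].

In step $m$, select any wanted Ritz pair $(\theta_m,u_m)$ with $\|u_m\|=1$. Put $\mathcal V_{m+1}\equiv\operatorname{span}(\mathcal V_m,t)$, where

$$t\perp\mathcal U_m,\qquad\|(I-\Pi_{\mathcal U_m})(A-\theta_m)t+r_m\|\le\tau\|r_m\|. \tag{15}$$

**THEOREM 3** *Assume (5), (7) and $\dim\mathcal X=k$. There is a constant $C=C(k,M)$ with the following property. Let $\mathcal V_0$ be any subspace that contains a subspace with gap at most $\eta>0$ from $\mathcal X$, and suppose that $\kappa\equiv C(\tau+\eta)\le1/2$. Then, for $0<\varepsilon<1$, the number of steps with $\|r_m\|\ge\varepsilon$ is at most*

$$k\Big(1+\frac{\log\varepsilon}{\log\kappa}\Big).$$

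*Proof.* By taking $C$ large we may assume that $\tau$ and $\eta$ are small. We drop the index $m$ from the Ritz pair and its residual, and put $\Pi\equiv I-\Pi_{\mathcal X}$. By Lemma 4, $\Pi$ differs from $I-\Pi_{\mathcal U_m}$ by $O(\eta)$. Since $\mathcal X$ is invariant, (7) gives

$$|(\Pi w)^*(A-\theta)w|\ge\tfrac12\|\Pi w\|^2\qquad\text{for all }w. \tag{16}$$

Write $u=x+z$ with $z\equiv\Pi u$. Then $\|r\|\le2\|\Pi r\|\le4M\|z\|$. As $r\perp\mathcal V_m$,

$$\operatorname{dist}(x,\mathcal V_m)\,\|r\|\ge|x^*r|=|z^*r|\ge\tfrac12\|z\|^2 .$$

Hence $\operatorname{dist}(x,\mathcal V_m)\ge c\|r\|$ with $c\equiv1/(32M^2)$.

From (15) and (16) with $w=t$ we get $\|t\|=O(\|r\|)$, and so $\|\Pi_{\mathcal X}t\|=O(\eta\|r\|)$. With $w=u+t$ we get $\|\Pi(u+t)\|=O((\tau+\eta)\|r\|)$. For large $C$ it follows that

$$\operatorname{dist}(x,\mathcal V_{m+1})\le\|u+t-x\|\le\tfrac12\kappa\operatorname{dist}(x,\mathcal V_m).$$

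The vector $x$ changes from step to step, so we follow a determinant. Let $\beta\equiv\kappa c\varepsilon/2$, and consider the Hermitian forms

$$G_m(x')\equiv\operatorname{dist}(x',\mathcal V_m)^2+\beta^2\|x'\|^2\qquad(x'\in\mathcal X).$$

They decrease with $m$. If $\|r\|\ge\varepsilon$, then $G_{m+1}(x)\le\kappa^2G_m(x)$, and therefore $\det G_{m+1}\le\kappa^2\det G_m$. On the other hand,

$$\beta^{2k}\le\det G_m\le(\eta^2+\beta^2)^k\le(c/2)^{2k}.$$

So the number $l$ of such steps satisfies $\kappa^{l}\ge(\kappa\varepsilon)^{k}$. □

## 4 Shifts that give quadratic convergence

In this section $k$ is any upper bound for $\deg\chi$. The dimension of $\mathcal X$ is arbitrary, the cluster need not be tighter than in (5), and (7) is not used. For the unit starting vector $v$ we assume that

$$\text{each }\lambda\in\Lambda\text{ has a unit left eigenvector }y\text{ with }|y^*v|\ge1/M. \tag{17}$$

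**THEOREM 4** *Assume (5), (17) and $\deg\chi\le k$. There is a deterministic choice of shifts, which uses only $k$, $M$ and the computed subspaces with their images under $A$, with the following property. After $m\ge m_0$ exact steps from $\mathcal K_k(v)$, the process has found a pair $(\theta,u)$, $\|u\|=1$, with*

$$\max\{\|Au-\theta u\|,\ \operatorname{dist}(\theta,\Lambda)\}\le2^{-2^{\,m-m_0}}.$$

*Here $m_0\le C(k^6+k^3\log M)$ with an absolute constant $C$. Storage for $O(k)$ vectors is sufficient.*

The proof occupies the rest of this section. We first explain the idea.

The Ritz polynomial of $\mathcal K_\mu(w)$ minimizes $\|p(A)w\|$ over all monic $p$ of degree $\mu$. Near a Jordan block of order $\mu$, its zeros react to an error with the $\mu$-th root of that error. We minimize only over the polynomials $(z-c)^\mu$. The minimizer $c$ then reacts linearly, provided that it is sought in a disk that is small compared with its distance to the shifts. For this reason each shift is deliberately placed somewhat away from the current estimate of the eigenvalue.

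A cluster behaves like a single eigenvalue at all scales except those near a bounded number of critical values. A test detects trouble at these scales, and steps with a fixed shift carry the process past them.

### 4.1 The choice of the shifts

We replace $M$ by $\max\{M,2^{k+6}\}$, which does not affect the stated bound for $m_0$. The factor $2^kM$ in (6) is then at most $M^2$.

The process uses vectors $w=q(A)^{-1}v$. The space $\mathcal K_k(w)$ is obtained from the stored space $\mathcal K_k(v)$ by $\deg q$ exact steps with truncation, so $O(k)$ vectors suffice. If nothing is discarded, Lemma 1 shows that all these spaces lie in the Jacobi-Davidson search subspace for the same shifts.

Define

$$\operatorname{res}(w)\equiv\min\{\|Au-\theta u\|\ :\ u\in\mathcal K_k(w),\ \|u\|=1,\ |\theta|\le\tfrac12\}.$$

A minimizer is called a *best pair* of $w$. This minimization, like the one in the cycle below, involves only the $(k+1)\times k$ Hessenberg matrix of $\mathcal K_k(w)$.

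Let $p$ be monic, $1\le\deg p\le k$, with zeros in $|z|\le1/2$. Applying its linear factors one at a time shows that

$$\|p(A)w\|\le\delta\|w\|,\quad\delta\le1\qquad\Longrightarrow\qquad\operatorname{res}(w)\le\delta^{1/k}. \tag{18}$$

**LEMMA 5** *Let $|\sigma|\le1/2$, $d\equiv\operatorname{dist}(\sigma,\Lambda)>0$, $l\ge1$ and $w\equiv(A-\sigma)^{-l}v$. Then $\operatorname{res}(w)^k\le M^{k+3}(2d)^l$, provided that the right-hand side is at most 1.*

*Proof.* By (17), $\|w\|\ge d^{-l}/M$. By Lemma 2(b),

$$\|\chi(A)w\|=\|\chi(A)(I-P)w\|\le(M+1)^kM2^l\le M^{k+2}2^l .$$

Now apply (18). □

For $0<\gamma\le M^{-25k}$, we say that a pair $(\theta,u)$ with $\|u\|=1$ has *level* $\gamma$ if $|\theta|\le1/2$ and $\|Au-\theta u\|\le\gamma^{4k}$. By (6), such a pair satisfies $\operatorname{dist}(\theta,\Lambda)\le\gamma^3$.

**Start.** Make $\lceil104k^3\log_2M\rceil$ steps with shift 0. By Lemma 5, a best pair of the resulting vector has level $M^{-25k}$.

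**Cycle.** Given a pair $(\theta,u)$ of level $\gamma$, put $c_0\equiv\theta$ and use the radii and shifts

$$\delta_j\equiv\gamma^{2^j+2},\qquad\sigma_j\equiv c_j+\delta_j/\gamma .$$

1. Compute $x\equiv(A-\sigma_0)^{-1}v$ and $w_0\equiv(A-\sigma_0)^{-1}x$. Let $\mu$ be an element of $\{1,\dots,k\}$ closest to $\log\|x\|/\log(\gamma^{-2})$.
2. For $j=0,1,\dots$, compute $w_{j+1}\equiv(A-\sigma_j)^{-1}w_j$. Let $c_{j+1}$ minimize $\|(A-c)^\mu w_{j+1}\|$ over $|c-c_j|\le\delta_j$. Continue as long as
$$\|(A-c_{j+1})^\mu w_{j+1}\|\le\delta_{j+1}\|w_{j+1}\|. \tag{19}$$
If (19) first fails for $j=J$, we say that the cycle has *length* $J$.
3. If $2^J>4k^2$, replace $(\theta,u)$ by a best pair of $w_J$, and $\gamma$ by $\gamma^{2^J/(4k^2)}$.
4. Replace $(\theta,u)$ by a best pair of $(A-\theta)^{-4k^2}v$, and $\gamma$ by $\gamma^2$. Begin a new cycle.

All $c_j$ and $\sigma_j$ lie in $|z|\le1/2$. After $j\ge1$ successful tests, (18) gives

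$$\operatorname{res}(w_j)\le\gamma^{2^j/k}. \tag{20}$$

So the pair after step 3 has the stated level. The same is true after step 4, by Lemma 5 and the inequality $M^{k+3}(2\gamma^3)^l\le\gamma^{2l}$ with $l=4k^2$. These conclusions hold whichever value of $\mu$ was chosen.

### 4.2 Why a cycle ends

We call the following numbers *critical*:

- the distances between distinct points of $\Lambda$;
- the norms $\|(A-\lambda)^iQv\|$, where $\lambda\in\Lambda$, $0\le i\le k$, and $Q$ is the spectral projector for the points of $\Lambda$ in some disk centred at $\lambda$.

Since $\Lambda$ has at most $k$ points, there are at most $3k^3$ critical numbers. They depend only on $A$ and $v$, and the process does not need to know them.

**LEMMA 6** *If a cycle starts at level $\gamma$ and has finite length $J$, then the interval $[\delta_J^{5k},\ \gamma^{1/(25k)}]$ contains a critical number.*

*Proof.* Suppose that it does not. Put

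$$\rho\equiv\delta_J^{5k},\qquad R\equiv\gamma^{1/(25k)}\le1/M,\qquad\Gamma\equiv R^{-5k}=\gamma^{-1/5}.$$

Choose $\lambda\in\Lambda$ with $|c_0-\lambda|\le\delta_0$, and put $N\equiv A-\lambda$. Every point of $\Lambda$ is at distance less than $\rho$ or more than $R$ from $\lambda$. Let $Q$ be the spectral projector for the points of the first kind, and put $v_1\equiv Qv$.

By (6), the resolvent has norm at most $M^2(4/R)^k\le\Gamma$ on $|z-\lambda|=R/2$. Lemma 2(b) gives

$$\|Q\|\le\Gamma,\qquad\|q(A)^{-1}(I-Q)\|\le\Gamma\,(4/R)^{\deg q} \tag{21}$$

for nonconstant monic $q$ with zeros within $R/4$ of $\lambda$. Also $\|(A-c)^i\|\le\Gamma$ for $|c|\le1$ and $i\le k$.

*The apparent length of the Jordan chain.* The numbers $a_i\equiv\|N^iv_1\|$, $0\le i\le k$, are critical and at most $\Gamma^2$. By (17), $a_0\ge1/M\ge R$. On the range of $Q$, the operator $N$ is annihilated by a monic polynomial of degree $k$ whose zeros have modulus less than $\rho$. Hence $a_k\le2^k\rho\Gamma^2<R$. As no $a_i$ lies in $[\rho,R]$, there is a $\nu\in\{1,\dots,k\}$ with

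$$a_{\nu-1}>R,\qquad a_\nu<\rho. \tag{22}$$

We show that step 1 finds $\mu=\nu$. With $s\equiv\sigma_0-\lambda$, we have $|s-\gamma^2|\le\gamma^3$ and

$$s^\nu x=-\sum_{i<\nu}s^{\nu-1-i}N^iv_1+(A-\sigma_0)^{-1}N^\nu v_1+s^\nu(A-\sigma_0)^{-1}(I-Q)v .$$

By (6), (21) and (22),

$$\|s^\nu x+N^{\nu-1}v_1\|\le3|s|\Gamma^2+M^2(2/\gamma^2)^k\rho\le\gamma .$$

Therefore $\gamma<R/4\le\gamma^{2\nu}\|x\|\le4\Gamma^2<1/\gamma$. So $\log\|x\|/\log(\gamma^{-2})$ differs from $\nu$ by less than $1/2$, and $\mu=\nu$.

*One step of the cycle.* Let $j\le J$, and assume that $|c_i-\lambda|\le\delta_i$ for $i\le j$. We prove that $|c_{j+1}-\lambda|\le\delta_{j+1}$ and that (19) holds. By induction this contradicts the failure of (19) at $j=J$.

We have $w_{j+1}=q(A)^{-1}v$ with $q(z)\equiv(z-\sigma_0)^2\prod_{i\le j}(z-\sigma_i)$. Each $|\sigma_i-\lambda|$ lies between $(1-\gamma)\delta_i/\gamma$ and $(1+\gamma)\delta_i/\gamma$. Hence

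$$|q(\lambda)|\le2^{j+3}\gamma^{j+2}\delta_{j+1},\qquad S\equiv\frac2{|\sigma_0-\lambda|}+\sum_{i\le j}\frac1{|\sigma_i-\lambda|}\le\frac{4\gamma}{\delta_j}. \tag{23}$$

The Taylor coefficients of $h(\zeta)\equiv q(\lambda)/q(\lambda+\zeta)=\sum_lh_l\zeta^l$ satisfy $h_0=1$ and $|h_l|\le S^l$.

Let $|c-c_j|\le\delta_j$ and $\xi\equiv c-\lambda$. Then $|\xi|\le2\delta_j$ and $|\xi|S\le8\gamma$. Write

$$(\zeta-\xi)^\mu h(\zeta)=\sum_{i=1}^\mu b_i\zeta^{\mu-i}+\zeta^\mu g(\zeta),\qquad b_i=\sum_{l=i}^\mu\binom\mu l(-\xi)^lh_{l-i},$$

where $g$ is analytic for $|\zeta|\le\delta_j$. Then

$$q(\lambda)(A-c)^\mu w_{j+1}=\sum_{i=1}^\mu b_iN^{\mu-i}v_1+g(N)N^\mu v_1+q(\lambda)(A-c)^\mu q(A)^{-1}(I-Q)v, \tag{24}$$

with $g(N)$ taken on the range of $Q$. We estimate the three terms, starting with the last.

By (21), (23) and $8/R\le\Gamma$, the last term has norm at most $\Gamma^{j+5}\gamma^{j+2}\delta_{j+1}\le\gamma\delta_{j+1}$.

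On the circle $|\zeta|=\delta_j$ we have $|(\zeta-\xi)^\mu h(\zeta)|\le1$. Cauchy's estimates give $|g(\zeta)|\le(k+1)\delta_j^{-k}$ there, and (6) gives $\|(\zeta-N)^{-1}\|\le M^3\delta_j^{-k}$. By Cauchy's formula and (22), the middle term has norm at most

$$(k+1)M^3\delta_j^{1-2k}\rho\le\delta_j^3\le\gamma\delta_{j+1}.$$

The first term vanishes for $\xi=0$. In general, $|b_1+\mu\xi|\le2^{k+3}\gamma|\xi|\le|\xi|/4$, and $|b_i|\le2^k|\xi|^2$ for $i\ge2$. By (22), its norm is at least

$$\tfrac34R|\xi|-k2^k\Gamma^2|\xi|^2\ge\tfrac12R|\xi| .$$

The value $c=\lambda$ is admissible in the minimization. For this value, and hence also for $c_{j+1}$, the left-hand side of (24) has norm at most $2\gamma\delta_{j+1}$. It follows that

$$\tfrac12R\,|c_{j+1}-\lambda|\le4\gamma\delta_{j+1},$$

so $|c_{j+1}-\lambda|\le\delta_{j+1}$. Finally, (17) gives $\|q(\lambda)w_{j+1}\|\ge1/M$. Since $2M\gamma\le1$, the test (19) is passed. □

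### 4.3 Counting the steps

*Proof of Th. 4.* Let cycle $i$ start at level $2^{-L_i}$. If it has finite length $J_i$, then steps 3 and 4 give

$$L_{i+1}\ge2L_i,\qquad2^{J_i}\le2k^2L_{i+1}/L_i. \tag{25}$$

By Lemma 6 there is a critical number $2^{-L}$ with

$$\frac{L_i}{25k}\le L\le5k(2^{J_i}+2)L_i\le30k^3L_{i+1}.$$

If the same critical number occurs for cycles $i<i'$, then $L_{i'}\le750k^4L_{i+1}$. By (25), $i'-i\le1+\log_2(750k^4)$. So only $O(k^3\log2k)$ cycles have finite length.

Such a cycle uses $J_i+3+4k^2$ exact steps. By (25) this is at most $\log_2(L_{i+1}/L_i)+O(k^2)$. Suppose that after $m$ steps the process is in cycle $i$ and has passed $j$ tests in that cycle. Summing over the earlier cycles and including the start, we find

$$m\le\log_2(2^jL_i)+O(k^5\log2k+k^3\log M). \tag{26}$$

By (20) and the definition of a level, the best pair found so far has a residual norm $\varrho$ with $\varrho\le2^{-2^jL_i/k}$ and $\varrho\le M^{-4}$. By (6), its value $\theta$ is within $(M^2\varrho)^{1/k}\le\varrho^{1/(2k)}$ of $\Lambda$. Both the residual norm and this distance are therefore at most $2^{-2^jL_i/(2k^2)}$. Together with (26) this proves the theorem. □

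## 5 A lower bound

Consider exact steps from $\mathcal V_0=\mathcal K_k(v)$ in which nothing is discarded. A *shift rule* chooses $\sigma_j$, with $|\sigma_j|\le1$, as an arbitrary function of $v$, the spaces $\mathcal V_0,\dots,\mathcal V_j$ and the restriction of $A$ to $\mathcal V_j$. Ritz restarts and truncations are covered, because they produce subspaces of the $\mathcal V_j$. An estimate of the eigenvalue after $m$ steps can be regarded as the shift $\sigma_m$.

**THEOREM 5** *Let a shift rule and integers $k\ge1$, $m\ge0$ be given. There are a matrix $A$ of order $m+k+2$ and a vector $v$ that satisfy (5) and (17) with $M=3$, such that $\Lambda$ consists of one simple eigenvalue $\lambda$ and*

$$|\sigma_j-\lambda|\ge2^{-2^{\,j+3}}\qquad(0\le j\le m).$$

*Proof.* Let $F$ be twice the cyclic shift of order $m+k+1$. We use

$$A=\begin{pmatrix}\lambda&b^*\\0&F\end{pmatrix},\qquad v=\frac{e_1+e_2}{\sqrt2},$$

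with a first row of norm at most $1/4$. The left eigenvector for $\lambda$ is $y^*=(1,\ b^*(\lambda-F)^{-1})$, and its second block has norm at most $1/7$. So (5) and (17) hold with $M=3$.

Suppose that $\sigma_0,\dots,\sigma_{j-1}$ differ from $\lambda$, where $j\le m$. Put $q(z)\equiv\prod_{i<j}(z-\sigma_i)$ and $\Omega\equiv3^j/|q(\lambda)|\ge1$. The vectors $v,Av,\dots,A^{m+k}v$ are independent, so the process has not terminated. By Lemma 1, every $u=(u_1,u_2)\in\mathcal V_j$ equals $p(A)q(A)^{-1}v$ with $p(z)=\sum_{i<k+j}p_iz^i$. The second block shows that

$$\Big(\sum_i4^i|p_i|^2\Big)^{1/2}=\sqrt2\,\|q(F)u_2\|\le\sqrt2\cdot3^j\|u_2\|.$$

By the Cauchy-Schwarz inequality, $|p(\lambda)|$ is at most $\sqrt{64/63}$ times the left-hand side. Hence

$$|y^*u|=\frac{|p(\lambda)|\,|y^*v|}{|q(\lambda)|}\le1.2\,\Omega\|u_2\|,$$

and so $\|u\|\le2\Omega\|u_2\|$. This means that

$$\operatorname{dist}(e_1,\mathcal V_j)\ge1/(2\Omega). \tag{27}$$

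We now construct the first row, starting from zero. Put $d_0\equiv1/16$ and $d_{j+1}\equiv d_j^2/12$. Once the rule has chosen $\sigma_j$, let $h\equiv(I-\Pi_{\mathcal V_j})e_1$ and add $\omega d_jh^*/\|h\|^2$ to the first row, with $|\omega|=1$. This does not change $A$ on $\mathcal V_j$, so the spaces and shifts obtained so far stay the same. It moves $\lambda$ by $\omega d_j$. We choose $\omega$ so that afterwards $|\sigma_j-\lambda|\ge d_j$.

All later moves together are smaller than $d_j/2$, so $|\sigma_j-\lambda|\ge d_j/2$ from then on. By (27) and induction, the $j$-th change of the first row has norm at most

$$2d_j\prod_{i<j}\frac6{d_i}=2^{-j-3}.$$

The norm of the first row thus stays below $1/4$. For the final matrix,

$$|\sigma_j-\lambda|\ge d_j/2=6\cdot192^{-2^j}\ge2^{-2^{j+3}}.\qquad\square$$

**COROLLARY 1** *Fix $k\ge1$ and $M\ge3$, and consider all problems, of any dimension, that satisfy (5), (17) and $\deg\chi\le k$. For the best shift rule, the worst-case number of exact steps needed to locate a point of $\Lambda$ within $\varepsilon$ is $\log_2\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The $O(1)$ term is bounded in terms of $k$ and $M$.* □

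## 6 Conclusions

The restricted correction equation of [4] always allows a Krylov search subspace to be expanded. Near a Jordan block of order $k$, and under the separation assumptions of Th. 1, the resulting exact process converges superlinearly if it keeps the $k$-dimensional wanted Ritz subspace. With Ritz values as shifts, the order that can be guaranteed is exactly $1+1/k$.

The loss compared with a simple eigenvalue is due to the choice of the shifts. Other shifts recover the optimal order 2 with one correction equation per step. They do so uniformly over defective, nearly defective and well separated configurations within the cluster.

The superlinear results assume exact corrections, and the lower bound concerns deterministic shifts in the unit disk. We have not tried to make the constants in Th. 4 small, and we report no floating point experiments. It remains open how accurately the correction equations must be solved to retain these orders, and what order Jacobi-Davidson has at a defective eigenvalue when the initial subspace is not a Krylov subspace.
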